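# The global complexity of nested proximal methods with arbitrary inner algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested proximal methods minimize $f(x)+\omega(Bx)$ by approximating each proximal point with an inner algorithm. We determine how many products with $B$ and $B^T$ this requires when the inner algorithm may be randomized, warm started, and allowed unlimited memory. For inexact FISTA, guaranteeing accuracy $\varepsilon$ through the usual bound on the proximal errors costs $\Theta(\varepsilon^{-5/4})$ with the best tolerances and the best inner algorithm. This is polynomially more than the cost $\Theta(\varepsilon^{-1})$ of solving the problem itself. For inexact ISTA we find the optimal cost of every polynomial tolerance schedule, up to logarithms. Here a suitable warm restart gains a polynomial factor, and the unaccelerated method becomes the cheaper of the two.

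## 1 Introduction

Many regularized estimation problems ask to minimize
$$F(x)=f(x)+g(x),\qquad g(x)=\omega(Bx),$$
where $f$ is convex with Lipschitz gradient, $B$ is a matrix, and $\omega$ is the support function of a compact convex set $K$. With the step size normalized to one, step $k\ge1$ of a proximal gradient method is
$$y_{k-1}=x_{k-1}+\beta_k(x_{k-1}-x_{k-2}),\qquad u_k=y_{k-1}-\nabla f(y_{k-1}),\qquad x_k\approx\operatorname{prox}_g(u_k).\tag{1}$$
ISTA takes $\beta_k=0$. FISTA [2] takes $\beta_1=0$ and $\beta_k=(t_{k-2}-1)/t_{k-1}$, where $t_0=1$ and $t_k=(1+\sqrt{1+4t_{k-1}^2})/2$.

Villa, Salzo, Baldassarre and Verri [18] bound the global complexity of FISTA by prescribing precisions $\epsilon_k$ and adding up the costs of the subproblems. An inner cost $\epsilon_k^{-2/p}$ leads to an exponent arbitrarily close to $(p+3)/(2p)$. This is $2$ for their inner algorithm, and $5/4$ when $p=2$. Related error bounds appear in [16], and such sums are optimized in [11, 17]. This accounting treats the subproblems as unrelated, although the experiments in [18] rely on warm restart and report a large gain from it.

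Warm restart with a fixed inner budget is analyzed in [3, 5], without a prescribed precision. For conic polyhedral $\omega$, Li and Wang [10] obtain $O(\varepsilon^{-1/2}\log(1/\varepsilon))$, with a constant depending on a quadratic growth modulus. In general the problem can be solved with $O(1/\varepsilon)$ products [8, 14], and this order is necessary [15]. To our knowledge, no stronger lower bound was available for the nested method with an unrestricted inner algorithm. Results on error accumulation [6] concern adversarial errors, whereas an inner algorithm can choose its errors to make later subproblems easy.

We prove that the exponent $5/4$ cannot be improved by any inner algorithm. For ISTA the additive accounting is not tight, and we find the correct exponents. Section 2 describes the model and Section 3 states the results. Section 4 proves the lower bounds, and Section 5 constructs the warm restart for ISTA.

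We write $\lesssim$, $\gtrsim$, $\asymp$ for relations that hold up to absolute constants. When a tolerance schedule is fixed, the constants may depend on it.

## 2 Admissible approximations

Let $\mathcal P$ be the class of problems, in any finite dimension, such that $\nabla f$ is $1$-Lipschitz, $\|B\|\le1$, $K$ lies in the unit ball, and $\|x_0-x^*\|\le1$ for some minimizer $x^*$.

**Definition 1** ([18]). *The* gap *at step $k$ is*
$$G_k=g(x_k)+g^*(u_k-x_k)-\langle u_k-x_k,x_k\rangle .$$
*The step is* admissible with precision $\epsilon_k$ *if $G_k\le\epsilon_k^2/2$, that is, if $u_k-x_k\in\partial_{\epsilon_k^2/2}\,g(x_k)$.*

The gap is finite exactly when $x_k=u_k-B^Tv_k$ for some $v_k\in K$. It is then the duality gap of the subproblem, $G_k=\max_{v\in K}\langle Bx_k,v-v_k\rangle$. Convexity and the descent lemma give, for every $x$,
$$F(x_k)\le F(x)+\tfrac12\|y_{k-1}-x\|^2-\tfrac12\|x_k-x\|^2+G_k .\tag{2}$$
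For FISTA, the usual telescoping [2, 19] yields
$$F(x_N)-\min F\le\frac{1+\sum_{k\le N}t_{k-1}^2\epsilon_k^2}{2t_{N-1}^2},\qquad t_{k-1}\asymp k .\tag{3}$$

### 2.1 Inner algorithms and their cost

A *solver* is any randomized algorithm that knows $f$, $K$, $x_0$ and the tolerances, accesses $B$ through products of $B$ or $B^T$ with vectors of its choice, and outputs $x_1,x_2,\dots$. The *cost* of the first $N$ steps is $N$ plus the number of products. All other computation is free. There is no linear span assumption, and the solver need not exhibit $v_k$.

We recall the cost of a cold start. Let $\Psi$ be the sum of a convex function with $1$-Lipschitz gradient and a proper closed convex function, and let $v^*$ minimize it. By [9], $n$ iterations of FISTA followed by $n$ of FISTA-G, started at $v_0$, give $v$ with $\operatorname{dist}(0,\partial\Psi(v))\lesssim\|v_0-v^*\|/n^2$. For $\Psi(v)=\frac12\|u_k-B^Tv\|^2+\delta_K(v)$, the gap is at most twice this distance. Hence
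$$\text{an admissible step can be computed at cost }O(1+1/\epsilon_k).\tag{4}$$

## 3 Global iteration complexity

**Theorem 1.** *There are absolute constants $c\in(0,1]$ and $N_0$ with the following property. Let $N\ge N_0$ be a power of two and let $T\ge N$. For every solver there is a problem in $\mathcal P$ on which, with probability at least $3/4$, either the first $N$ steps of FISTA cost more than $T$, or*
$$\sum_{k\le N}k^2G_k\ \ge\ c\,\min\Big\{\frac{N^{5/2}}{T},\frac{N^5}{T^2}\Big\}.$$
*If $T\ge N^{3/2}$, this problem also satisfies $F(x_k)-\min F\ge c/N^2$ whenever $k\le N$ and $G_1,\dots,G_k$ are finite.*

For $T\ge N^{5/2}$ the bound is attained, up to a constant, by dividing the budget equally among cold starts.

**Corollary 1.** *Consider FISTA on $\mathcal P$, as $\varepsilon\to0$.*

*a) Choose $N$ and $\epsilon_1,\dots,\epsilon_N$ so that the bound (3) is at most $\varepsilon$. The worst-case cost of meeting these tolerances with probability at least $1/2$, minimized over all such choices and all solvers, is $\Theta(\varepsilon^{-5/4})$.*

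*b) Fix tolerances with $\sum_kk^2\epsilon_k^2<\infty$. For every solver that meets them, there is a problem on which reaching an $\varepsilon$-optimal iterate costs $\Omega(\varepsilon^{-5/4})$ with probability at least $3/4$. For $\epsilon_k=O(k^{-q})$, the same holds with $\Omega(\varepsilon^{-5/4}/\log(1/\varepsilon))$ if $q=3/2$, and with $\Omega(\varepsilon^{-(q-1/4)})$ if $1<q<3/2$.*

*Proof.* a) For the upper bound, use (4) with $N\asymp\varepsilon^{-1/2}$ and $\epsilon_k=N^{-3/2}$. Conversely, suppose that cost $T$ suffices. Theorem 1, applied with $N$ rounded down to a power of two, gives $1+\sum k^2\epsilon_k^2\gtrsim\max\{1,N^{5/2}/T\}$. Thus
$$\varepsilon\gtrsim\max\{N^{-2},\sqrt N/T\}\ge T^{-4/5}.$$

b) Let $N$ be the largest power of two with $c/N^2>\varepsilon$. Apply Theorem 1 with $T=cN^{5/2}/(1+\sum_{k\le N}k^2\epsilon_k^2)$, which exceeds $N^{3/2}$ for small $\varepsilon$. ∎

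**Theorem 2.** *Consider ISTA with $\epsilon_k=\bar\epsilon/k^q$, where $\bar\epsilon,q>0$. Let $\mathcal C(N)$ be the least cost at which some solver makes $N$ admissible steps, with probability at least $1/2$, on every problem in $\mathcal P$. Then*
$$N^{e(q)}\lesssim\mathcal C(N)\lesssim N^{e(q)}\log^2N,\qquad e(q)=\begin{cases}1&\text{if } q\le1/2,\\ 1/4+3q/2&\text{if }1/2\le q\le3/2,\\ 1+q&\text{if }q\ge3/2.\end{cases}$$

Adding up (4) gives $N^{1+q}$. For ISTA, memory therefore improves the exponent exactly when $q<3/2$. With $q=1/2$, the solver of Section 5 reaches accuracy $\varepsilon$ at cost $O(\varepsilon^{-1}\log^2(1/\varepsilon))$, below the lower bound for FISTA in Corollary 1a. FISTA does still use fewer gradients of $f$.

These are worst-case statements in high dimension, but Table 1 of [18] shows a similar contrast. There ISTA, with $q\le1/2$, spends about one to one and a half inner iterations per step, while FISTA spends between 13 and 53.

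We do not determine the exact cost of FISTA for each individual $q$. In particular, for $q\le5/4$, Corollary 1b does not exclude a solver that reaches accuracy $\varepsilon$ at cost $O(1/\varepsilon)$ because its iterates are much better than (3) guarantees.

## 4 Proof of the lower bounds

The hard problem has three parts. A hidden matrix encodes $M$ tasks that cannot share work. A known nonsmooth function, the *clock*, activates them one after another. A known quadratic prevents the solver from profiting from errors stored in the momentum.

It suffices to construct problems in which $\|B\|$, the radius of $K$ and $\|x_0-x^*\|$ are $\lesssim1$. Indeed, replacing $F(x)$ by $F(Cx)/C^2$, for a large constant $C$, gives a problem in $\mathcal P$ and divides gaps and values by $C^2$. Throughout, $N$ is a sufficiently large power of two.

### 4.1 Tasks that cannot share work

Let $O$ be a Haar distributed orthogonal $d\times d$ matrix, let $P$ be the projection onto the first $M$ coordinates, and let $W=O(I-P)$. For $\gamma\in(0,1]$ and $j\le M$, set
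$$h_j(p)=\gamma\langle e_j,p\rangle+\|(I-W)p\| .$$
Conditioning a random matrix on earlier products is a standard device, see for instance [4]. We combine it with a trace bound.

**Lemma 1.** *Fix $M\le T$ and $\gamma,\zeta\in(0,1]$. Statement a) always holds. Statements b) and c) hold with probability tending to one as $d\to\infty$, uniformly over algorithms.*

*a) $h_j(p)\ge-\gamma^2\|p\|/2$ for all $p$ and all $j\le M$.*

*b) $\|\gamma a+(I-W^T)v\|\ge\zeta^2\gamma^2/17$ whenever $a=Pa$, $\|a\|\ge\zeta$ and $\|v\|\le1$.*

*c) If an algorithm computes at most $T$ products with $O$ or $O^T$, there is a set $E\subset\{1,\dots,M\}$ with $|E|\le4\gamma^2T$ such that $h_j(p)\ge0$ for every $j\notin E$ and every $p$ that was multiplied by $O$.*

*Proof.* a) Since $\|Wp\|^2=\|p\|^2-\|Pp\|^2$, for $p\neq0$ we have
$$\|(I-W)p\|\ge\|p\|-\|Wp\|\ge\langle e_j,p\rangle^2/(2\|p\|).$$
Now complete the square.

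c) First reveal $Oe_1,\dots,Oe_M$, and pad the queries to a fixed total $n\le2T$. After $t$ queries, the history is described by orthonormal vectors $z_1,\dots,z_t$ and their images under $O$, with $z_j=e_j$ for $j\le M$. Given the history, $O$ is a Haar isometry between the orthogonal complements of these two families. We orthogonalize each new query against the appropriate family, replacing a redundant query by any new direction. There are two cases.

- A query to $O$ chooses $z_t$, and $Oz_t$ is uniform on the unit sphere of a space of dimension $d-t+1$. Hence $\mathbb E\sum_{i\le t}\langle z_i,Oz_t\rangle^2\le t/(d-t+1)$.
- A query to $O^T$ chooses $Oz_t$, and $z_t$ is uniform. Hence $\mathbb E\sum_{i\le t}\langle z_t,Oz_i\rangle^2\le t/(d-t+1)$.

Let $Q$ be the compression of $W$ to $\mathcal V=\operatorname{span}(z_1,\dots,z_n)$. Its matrix is $(\langle z_i,Oz_l\rangle)_{i,l}$ with the first $M$ columns set to zero. So $Q$ is within $o(1)$, in probability, of a matrix in which every leading principal submatrix has a zero last row or a zero last column. Expanding the characteristic polynomial shows that such a matrix is nilpotent. Thus, with probability tending to one, $Q$ has spectral radius at most $1/3$.

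For $p\in\mathcal V$ and $b=(I-Q)p$,
$$\|Pp\|^2\le\|p\|^2-\|Qp\|^2=\langle b,(I+Q)(I-Q)^{-1}b\rangle .$$
Sum this over an orthonormal basis of vectors $b$. With $\lambda_j=\|(I-Q^T)^{-1}e_j\|$, we obtain
$$\sum_{j\le M}\lambda_j^2\le\operatorname{tr}\big[(I+Q)(I-Q)^{-1}\big]\le2n\le4T .$$
Also $|\langle e_j,p\rangle|\le\lambda_j\|(I-Q)p\|\le\lambda_j\|(I-W)p\|$ on $\mathcal V$. Take $E=\{j:\gamma\lambda_j>1\}$.

b) Let $m=\lceil16/(\zeta\gamma)^2\rceil$, and reveal the vectors $O^{-i}e_j$, for $0\le i<m$ and $j\le M$, in order of increasing $i$. By induction and the conditional uniformity above, they are orthonormal up to $o(1)$. Put $z=\sum_{i<m}(1-i/m)O^{-i}a$. Up to errors $o(\|a\|)$, uniformly in $a$,
$$Pz=a,\qquad\|z\|\le\sqrt m\,\|a\|,\qquad(I-W)z=\frac1m\sum_{i<m}O^{-i}a,$$
and the last vector has norm $\|a\|/\sqrt m$. Since $\gamma\|a\|\ge4/\sqrt m$, we get $\langle\gamma a+(I-W^T)v,z\rangle\ge2\|a\|/\sqrt m$. Dividing by $\|z\|\le2\sqrt m\|a\|$ gives the lower bound $1/m\ge\zeta^2\gamma^2/17$. ∎

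### 4.2 Absorbing the momentum

Matrices indexed by time act on sequences of vectors. Let $Y$ be the strictly lower triangular matrix whose only nonzero entries are $Y_{k,k-1}=1+\beta_k$ and $Y_{k,k-2}=-\beta_k$. If $x_0=0$, then $y_{k-1}=(Yx)_k$.

For FISTA, let $\Gamma=(I-Y)^{-1}$. Then $\Gamma_{k1}=1$, because $\beta_2=0$. Using $t_k^2-t_k=t_{k-1}^2$, we find for $2\le i\le k$ that
$$\Gamma_{ki}-\Gamma_{k-1,i}=\prod_{l=i+1}^k\beta_l=\frac{t_{i-2}^2t_{i-1}}{t_{k-2}^2t_{k-1}}\asymp\Big(\frac ik\Big)^3 .\tag{5}$$
Consequently, for $1\le i\le k$,
$$\Gamma_{ki}\le k-i+1,\qquad\Gamma_{ki}\asymp\min\{i,\,k-i+1\}.\tag{6}$$

The next lemma uses Nesterov's tridiagonal quadratic [13] as a damper, in the way a long string damps an oscillator in Lamb's model [7].

**Lemma 2.** *Let $2\le J\le N$ and $\rho=1-1/J$. For each of the two methods there are weights $\alpha_k$, a matrix $H\ge0$, and a positive definite quadratic $f_1(p,\hat p)\ge\|p\|^2/(2J)$ with $1$-Lipschitz gradient, with the following property. If (1) is run on $f_1$ from the origin with $x_k=u_k-(r_k,0)$, then $p_k=-(Hr)_k$ and*
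$$-\sum_{k\le N}\alpha_k\langle r_k,p_k\rangle\ge\frac1{2J}\sum_{k\le N}\alpha_k\|p_k\|^2 .\tag{7}$$
*The row sums of $H$ are at most $J$, and $H_{ki}\gtrsim\rho^{k-i}(i/k)^3$ for $2\le i\le k$. For FISTA, $\alpha_k\asymp k^2$. For ISTA, $\alpha_k=N^2\rho^{(N/4-k)_+}$.*

*Proof.* For ISTA take $f_1=\|p\|^2/(2J)$, with no variable $\hat p$. Then $H=(I-\rho Y)^{-1}$ and $Y$ is the shift. In the $\alpha$-weighted norm, $\|\rho Y\|\le\sqrt\rho\le1-1/(2J)$. This gives (7), and the bounds on $H$ are immediate.

For FISTA let $Z=I-(I-Y)^{1/2}$, defined by the terminating binomial series, so that $2Z=Y+Z^2$. Let $\hat p=(p^1,\dots,p^N)$ and
$$f_1=\frac1{2J}\|p\|^2+\frac18\sum_{l=0}^N\|p^l-p^{l+1}\|^2,\qquad p^0=\sqrt{2\rho}\,p,\quad p^{N+1}=0 .$$
Since $f_1\le\frac12\|(p,\hat p)\|^2$, its gradient is $1$-Lipschitz. As equations between sequences, the iteration reads
$$p=\tfrac14\sqrt{2\rho}\,Y(p^0+p^1)-r,\qquad p^l=\tfrac14Y(p^{l-1}+2p^l+p^{l+1})\quad(1\le l\le N).$$
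The matrix $V=Z(2I-Z)^{-1}$ satisfies $4V=Y(I+V)^2$, $Y(I+V)=2Z$ and $V^N=0$. The unique solution is therefore $p^l=V^lp^0$, with $p=\rho Zp-r$. Thus $H=(I-\rho Z)^{-1}$.

*The entries of $Z$ are nonnegative.* We have $Z_{k,k-1}=(1+\beta_k)/2$ and $2Z_{k,k-2}=\frac14(1+\beta_k)(1+\beta_{k-1})-\beta_k$. The latter is nonnegative exactly when $(1-\beta_k)^{-1}-(1-\beta_{k-1})^{-1}\le1/2$. The increments $\tau_k=t_k-t_{k-1}$ lie in $[1/2,5/8]$ and satisfy $t_k(2\tau_k-1)=\tau_k^2$, so
$$\frac1{1-\beta_{k+1}}=\frac{t_k}{1+\tau_k}=\frac23t_k-\frac{\tau_k^2}{3(1+\tau_k)} .$$
This sequence has increments at most $5/12+25/312<1/2$. On the remaining subdiagonals $2Z=Z^2$, so nonnegativity follows by induction.

*The matrix $Z$ is a weighted contraction.* Form the matrices with horizon $2N$, which does not change their leading blocks. Let $R=(I-Z)^{-1}\ge0$ and $\phi=(I-Z)\mathbf 1$. Since $(I-Z)\phi=(I-Y)\mathbf 1=e_1$, we have $\phi_k=R_{k1}$ and $Z\phi\le\phi$. The entry $R_{k1}$ is a sum over decreasing paths from $k$ to $1$. Keeping only the paths through $i$ gives $\phi_k\ge R_{ki}\phi_i$. Hence $1=(R\phi)_k\le k\phi_k$. Also $\phi_1=1$ and $\phi_k\le1-Z_{k,k-1}\lesssim1/k$.

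Next let $\psi_i=\Gamma_{2N,i}$. As $\Gamma=R^2$, we have $\psi^T(I-Z)\ge0$, and (6) gives $\psi_i\asymp i$ for $i\le N$. Set $\alpha_k=\psi_k/\phi_k\asymp k^2$. By Cauchy–Schwarz,
$$\sum_{k\le N}\alpha_k\|(Zp)_k\|^2\le\sum_{i,k\le N}\psi_kZ_{ki}\frac{\|p_i\|^2}{\phi_i}\le\sum_{i\le N}\alpha_i\|p_i\|^2 .$$
Since $-r=(I-\rho Z)p$, this gives (7). Finally, $Z\mathbf 1\le\mathbf 1$ bounds the row sums of $H$. The lower bound on its entries follows from $Z_{l,l-1}\ge\beta_l$ and (5). ∎

### 4.3 Clocks

Consider a known problem $f_0+g_0$ with starting point $s_0$. Here $f_0$ is convex with $1$-Lipschitz gradient, $g_0(s)=\max_{\pi\in K_0}\langle\pi,B_0s\rangle$, and $\|B_0\|\lesssim1$. The set $K_0$ is a polytope of nonnegative vectors whose coordinates sum to at most one. Any choice of $\pi_k\in K_0$ defines a run of (1) through $s_k=u_k-B_0^T\pi_k$, with gaps $G_k^0$. We call $\pi_{kj}$ the *mass* on index $j$ at time $k$, and write $\pi_k(E)=\sum_{j\in E}\pi_{kj}$.

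**Definition 2.** *Let $M\le N$, $2\le J\le N$ and $D\in(0,\infty]$. The problem is an $(M,J,D)$-*clock *if every run with $\sum_{k\le N}\alpha_kG_k^0\le D$ has the following two properties.*

*(C1) There are $\gtrsim N$ times $k\le N$ at which $\alpha_k\gtrsim N^2$ and $(H\pi)_{kj}\gtrsim J$ for some $j\le M$.*

*(C2) For every $E\subset\{1,\dots,M\}$, we have $\sum_{k\le N}\alpha_k\pi_k(E)\lesssim N^3(|E|/M)^{1/3}$.*

When $MJ=N$, property (C1) follows from the next one.

*(C1′) There are $\gtrsim M$ indices $j\le M$ that each receive mass $\gtrsim J$ in an interval $I_j\subset[\theta N,3N/4]$ of length $\lesssim J$. Here $\theta>0$ is an absolute constant, equal to $1/4$ for ISTA.*

Indeed, Lemma 2 then gives $(H\pi)_{kj}\gtrsim J$ for $0\le k-\max I_j\le J/4$. This yields $\gtrsim N$ pairs $(k,j)$. Each $k$ occurs in boundedly many of them, because $\sum_j(H\pi)_{kj}\le J$.

Given a clock, define a problem in $x=(s,p,\hat p)$, with $x_0=(s_0,0,0)$, by
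$$f(x)=f_0(s)+f_1(p,\hat p),\qquad g(x)=\max_{\pi\in K_0}\Big\{\langle\pi,B_0s\rangle+\gamma\sum_{j\le M}\pi_j\langle e_j,p\rangle\Big\}+\|(I-W)p\| .\tag{8}$$
Here $K$ is the product of $K_0$ and a unit ball, and $\|B\|\lesssim1$. Only $B$ depends on $O$. A product with $B$ or $B^T$ takes one product with $O$ or $O^T$. For every $\pi\in K_0$,
$$g(x)\ge\langle\pi,B_0s\rangle+\sum_{j\le M}\pi_jh_j(p).\tag{9}$$
Together with Lemma 1a and $f_1\ge\|p\|^2/(2J)$, this gives
$$F(x)\ge f_0(s)+g_0(s)-J\gamma^4/8 .\tag{10}$$

**Proposition 1.** *Take an $(M,J,D)$-clock and $T\ge N$. For a sufficiently small absolute constant $c_1>0$, define $\gamma$ by*
$$X:=JN^3\gamma^4=c_1\min\{D,\ JN^3M^2/T^2\}.$$
*For every solver there are $d$ and $O$ such that, on (8), with probability at least $3/4$, either the first $N$ steps cost more than $T$ or $\sum_{k\le N}\alpha_kG_k\gtrsim X$.*

*Proof.* Note that $\gamma^2\le\sqrt{c_1}M/T\le1$. Stop the solver before its cost exceeds $T$, and also multiply each output $p_k$ by $O$. This makes at most $T$ queries. Apply Lemma 1, taking for $\zeta$ the constant in the bound $(H\pi)_{kj}\ge\zeta J$ of (C1). For large $d$, averaging gives a fixed $O$ for which its conclusions hold with probability at least $3/4$.

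Consider a run on this event that completes $N$ steps. We may assume $\sum\alpha_kG_k\le X$. The gaps are then finite, so there are $\pi_k\in K_0$ and $\|v_k\|\le1$ with
$$u_k-x_k=(B_0^T\pi_k,r_k,0),\qquad r_k=\gamma\sum_{j\le M}\pi_{kj}e_j+(I-W^T)v_k,$$
and $G_k=g(x_k)-\langle\pi_k,B_0s_k\rangle-\langle r_k,p_k\rangle$.

First use (9) with a $\pi$ that attains $g_0(s_k)$. Lemma 1a and (7) give
$$\sum\alpha_kG_k\ge\sum\alpha_k\Big(G_k^0-\frac{\gamma^2}2\|p_k\|+\frac{\|p_k\|^2}{2J}\Big)\ge\sum\alpha_kG_k^0-\frac{J\gamma^4}8\sum\alpha_k .$$
Hence $\sum\alpha_kG_k^0\lesssim X$. For small $c_1$ this sum is at most $D$, so (C1) and (C2) hold.

Next use (9) with $\pi=\pi_k$, and let $E$ be the set in Lemma 1c. Then
$$\sum\alpha_kG_k\ge\sum\alpha_k\Big(\frac{\|p_k\|^2}{2J}-\frac{\gamma^2}2\pi_k(E)\|p_k\|\Big)\ge\frac1{4J}\sum\alpha_k\|p_k\|^2-\frac{J\gamma^4}4\sum\alpha_k\pi_k(E).$$
At the times given by (C1), Lemma 1b applies to $-p_k/J=(Hr)_k/J$, because $\|(Hv)_k\|\le J$. So $\|p_k\|\gtrsim J\gamma^2$ at those times. The first term is therefore $\gtrsim X$, with a constant independent of $c_1$. Since $|E|\le4\sqrt{c_1}M$, (C2) shows that the subtracted term is $\lesssim c_1^{1/6}X$. Take $c_1$ small. ∎

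### 4.4 A clock for FISTA

We adapt the maximum of coordinates used by Nemirovski and Yudin [12].

**Lemma 3.** *Let $MJ=N$ with $J\ge256$. FISTA has an $(M,J,D)$-clock with $D\asymp J$, $f_0=0$, $0\in K_0$ and $\|s_0\|\lesssim1$. Every run satisfies $g_0(s_k)\ge N^{-2}$ for $k\le N$.*

*Proof.* We choose small absolute constants $\theta$, $a\le1$ and $\eta$ below, in this order, with $1/\theta$ a power of two.

There are $M$ *regular* coordinates, and one further coordinate, a *mask*, for each $b\in\{1,2,4,\dots,\theta N\}$. The masks stop the solver from rearranging the regular coordinates while its tolerances are still loose. Let
$$K_0=\Big\{\pi\ge0:\sum_j\pi_j\le1\Big\},\qquad B_0=\sigma\operatorname{diag}(\sigma_j),\qquad\sigma^2=1/(N^3J).$$
The *level* $\ell_j(k)=(B_0s_k)_j/\sigma^2$ of a coordinate is nonincreasing in $k$, and equals
$$\ell_j(k)=\ell_j(0)-\sigma_j^2\sum_i\Gamma_{ki}\pi_{ij}.$$
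With $\Delta=aJ^2$, we take:

- for regular $j$: $\sigma_j=1$ and $\ell_j(0)=3NJ-j\Delta$;
- for mask $b$: $\sigma_b^2=4N^2J/b^3$ and $\ell_b(0)=8N^2J/b$.

Then $\|B_0\|\lesssim1$ and $\|s_0\|^2=\sigma^2\sum\ell_j(0)^2/\sigma_j^2\le9+32\theta$.

Let $\Lambda(k)$ be the highest regular level and let $\ell^*(k)=g_0(s_k)/\sigma^2\ge\Lambda(k)$. By (6), $\sum_i\Gamma_{ki}\le k^2$. So some regular level has dropped by at most $N^2/M=NJ$, and $\Lambda(k)\ge NJ$. This proves $g_0(s_k)\ge N^{-2}$.

Put $c_{kj}=\pi_{kj}(\ell^*(k)-\ell_j(k))\ge0$. The rescaled gap is
$$\tilde G_k=G_k^0/\sigma^2=\sum_jc_{kj}+\Big(1-\sum_j\pi_{kj}\Big)\ell^*(k).$$
Choose $D\asymp J$ so that the runs in Definition 2 satisfy
$$\sum_{k\le N}k^2\tilde G_k\le\eta N^3J^2 .\tag{11}$$

*Step 1: regular coordinates receive mass at least $N/8$ during $I=(N/2,3N/4]$.* Mass that is unused, or placed on a mask whose level is nonpositive, contributes at least $NJ$ per unit to $\tilde G_k$. By (11), its total over $I$ is at most $4\eta J\le N/16$.

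Suppose that mask $b$ receives mass $m$ at those times in $I$ when its level is positive. Each step supplies mass at most one. So, by (6), its level has dropped by $\gtrsim\sigma_b^2m^2$ at the last such time. This forces $m\lesssim b$. These masses sum to $\lesssim\theta N$, and hence to at most $N/16$ for small $\theta$.

*Step 2: the mass is dispersed and $\Lambda$ falls.* Let $L=J/256$, $w_1=0$, and $w_k=(k/N)^3$ for $k\ge2$. Fix $n\le N$ and put $m_j=\sum_{k\le n}w_k\pi_{kj}$. For regular $j$ and $L<k\le n$, (5) gives
$$L\sum_{i\le k-L}w_i\pi_{ij}\lesssim\ell_j(k-L)-\ell_j(k)\le\Lambda(k-L)-\Lambda(k)+\ell^*(k)-\ell_j(k).$$
Multiply by $w_k\pi_{kj}$ and sum over $k$ and regular $j$. On the left we use
$$\sum_{i+L\le k\le n}w_i\pi_{ij}\,w_k\pi_{kj}\ge m_j^2/2-Lm_j .$$
On the right, telescoping and (11) give at most $L(\Lambda(0)-\Lambda(n))+\eta NJ^2$. Therefore
$$\sum_{j\le M}m_j^2-2L\sum_{j\le M}m_j\lesssim\Lambda(0)-\Lambda(n)+\eta NJ .\tag{12}$$

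For $n=N$ this gives $\sum m_j^2\lesssim NJ$, and so $\sum_{j\in E}m_j\lesssim N\sqrt{|E|/M}$. By Hölder's inequality,
$$\sum_{k=2}^Nk^2\pi_k(E)\le N^{7/3}\Big(\sum_{j\in E}m_j\Big)^{2/3}\lesssim N^3(|E|/M)^{1/3}.$$
The term $k=1$ obeys the same bound, which proves (C2).

For $n=3N/4$, Step 1 gives $\sum m_j\ge N/64$. By Cauchy–Schwarz, the left side of (12) is at least $2^{-13}NJ$. For small $\eta$ we get $\Lambda(0)-\Lambda(3N/4)\gtrsim NJ$, with a constant independent of $a$. Choose $a$ so that this drop is at least $aNJ=M\Delta$.

*Step 3: many coordinates receive their mass in a short interval.* For $0\le j\le M$, let $k_j$ be the first time at which $\Lambda\le3NJ-(j+1)\Delta$. Then $0=k_0\le\dots\le k_M\le3N/4$. Set $k_{-1}=0$. Since $\ell_j\le\Lambda$, for $1\le j\le M$ we have
$$\sum_{i\le k_j}\Gamma_{k_j,i}\,\pi_{ij}\ge\Delta .\tag{13}$$

Call $j$ *good* if $k_j-k_l\le2J(j-l)$ for all $0\le l<j$. Take the largest bad $j$ and a violating $l$, remove $(l,j]$, and repeat among the indices up to $l$. The removed intervals are disjoint, cover the bad indices, and have total length at most $N/(2J)$. So at least $M/2$ indices are good.

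For good $j$, call a time $i\le k_j$ *early* if $i\le\theta N$ or $i<k_{j-2}$. We claim that, at early times,
$$\Gamma_{k_j,i}\,\pi_{ij}\lesssim i^2c_{ij}/(N^2J).\tag{14}$$

- If $i\le\theta N$, take the mask with $i\le b<2i$. Its level at time $i$ is at least $\ell_b(0)-\sigma_b^2b^2=4N^2J/b$. Hence $\ell^*(i)-\ell_j(i)\ge N^2J/(2i)$, while $\Gamma_{k_j,i}\lesssim i$.
- Otherwise $i>\theta N$ and $k_{l-1}\le i<k_l$ for some $1\le l\le j-2$. Then $\ell^*(i)-\ell_j(i)\ge(j-l-1)\Delta$, while $\Gamma_{k_j,i}\le2J(j-l+1)+1\le7J(j-l-1)$.

Both cases give (14). By (11), the early terms of (13), summed over all good $j$, are $\lesssim\eta NJ$. For small $\eta$ they total at most $M\Delta/8$. Thus at least $M/4$ good indices obtain $\Delta/2$ or more from
$$I_j=\{i>\theta N:\ k_{j-2}\le i\le k_j\}.$$
This interval has length at most $5J$, and $\Gamma_{k_j,i}\le5J$ on it. It therefore carries mass at least $aJ/10$ on $j$, which is (C1′). ∎

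*Proof of Theorem 1.* Suppose first that $T\ge N^{3/2}$. Use Lemma 3, with $M$ the largest power of two not exceeding $\min\{T/N^{3/2},N/256\}$. Since $0\in K_0$, we have $F\ge0=F(0)$, so there is a minimizer within distance $\lesssim1$ of $x_0$. Proposition 1 gives
$$\sum k^2G_k\gtrsim\min\{N/M,\ N^4M/T^2\}\asymp\min\{N^{5/2}/T,\ N^5/T^2\}.$$
Moreover $J\gamma^4\le c_1D/N^3\le N^{-2}$ for small $c_1$. So (10) gives $F(x_k)\gtrsim N^{-2}$.

Now let $N\le T<N^{3/2}$. Take $f_0=0$, $B_0=0$, $s_0=0$, $K_0=\{1\}$ and $J=\lfloor T/\sqrt N\rfloor$. This is a $(1,J,\infty)$-clock: (C2) is trivial, and Lemma 2 gives $(H\mathbf 1)_k\gtrsim J$ for $k\ge N/2$. Proposition 1 yields
$$\sum k^2G_k\gtrsim JN^3/T^2\asymp N^{5/2}/T .$$
It remains to locate a minimizer. We have $F\ge f_1-\gamma^2\|p\|/2$ and $F(0)=0$, so there is one with $s=0$ and $\|p\|\le J\gamma^2$. Its blocks $p^l$ interpolate linearly between $p^0$ and $0$. Its squared norm is therefore $\lesssim NJ^2\gamma^4\le NJ^2/T^2\le1$. ∎

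### 4.5 A clock for ISTA

*Proof of the lower bound in Theorem 2.* The cost is always at least $N$, so assume $q>1/2$. Let $MJ=N$, with $M$ and $J$ both larger than a suitable constant. On $s=(s',s'')\in\mathbb R^2$, with $K_0$ the simplex and $s_0=(0,1)$, take
$$f_0(s)=\frac1{2N}\|s-(1,1)\|^2,\qquad g_0(s)=\frac aN\max_{1\le j\le M}\Big(\frac{2j}Ms'-\frac{j^2}{M^2}s''\Big),$$
where $a$ is a small absolute constant.

Since $\|B_0^T\pi_k\|\le3a/N$, every run stays within $3a$ of $(1-(1-1/N)^k,\,1)$. Also $N(s_k-s_{k-1})$ is within $6a$ of $((1-1/N)^{k-1},0)$. Hence $s_k''\asymp1$, and $\vartheta_k=s_k'/s_k''$ lies in $[0,1]$ and has increments in $[1/(4N),2/N]$. One unit of mass on $j$ contributes to $G_k^0$ the amount
$$\frac{as_k''}N\Big[(\vartheta_k-j/M)^2-\min_{1\le l\le M}(\vartheta_k-l/M)^2\Big].\tag{15}$$

We check that this is a clock with $D=\eta J^2$, for a small constant $\eta$. Let $I_j=\{k:|\vartheta_k-j/M|\le1/(4M)\}$. These intervals are disjoint, and $\gtrsim M$ of them lie in $[N/4,3N/4]$ and have length $\asymp J$. On $I_j$, (15) gives $G_k^0\gtrsim(1-\pi_{kj})/(NM^2)$. The sum of $1-\pi_{kj}$ over these intervals is thus $\lesssim\eta N$, and (C1′) follows.

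For nonempty $E$, let $h=2(M/|E|)^{1/3}$. There are $\lesssim hJ|E|$ times at which $\vartheta_k$ is within $h/M$ of some $j/M$ with $j\in E$. At all other times, (15) gives $G_k^0\gtrsim h^2\pi_k(E)/(NM^2)$. Hence
$$\sum\alpha_k\pi_k(E)\lesssim N^3\big(h|E|/M+h^{-2}\big),$$
which implies (C2).

In (8), $F$ is $1/N$-strongly convex. By (10) and $J\gamma^4\le D/N^3\le1/N$, we have $F(x_0)-\min F\lesssim1/N$. So $\|x_0-x^*\|\lesssim1$.

Splitting the sum at $k=N/8$ shows that admissible steps satisfy $\sum\alpha_kG_k\lesssim N^{3-2q}+N^3e^{-M/8}$. If cost $T$ suffices, Proposition 1 therefore gives
$$\min\{J^2,\ N^4M/T^2\}\lesssim N^{3-2q}+N^3e^{-M/8}.$$
Choose a power of two $J\asymp\max\{1,N^{3/2-q}\}$, with a large constant. The exponential term is then negligible, and the minimum cannot be $J^2$. Thus $T^2\gtrsim N^{1+2q}M$ with $M\asymp\min\{N,N^{q-1/2}\}$. This is $T\gtrsim N^{e(q)}$. General $N$ follows by rounding down to a power of two. ∎

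## 5 A nearly optimal warm restart for ISTA

The inner algorithm adds two small terms to the dual function. One is $\frac\mu2\|v\|^2$, as in Nesterov's smoothing [14]. The other is $\mu\|v-v_{k-1}\|$, a dry friction term of the kind used in [1] for primal inertial methods. We realize the second by tuning a quadratic penalty.

**Proposition 2.** *Let $N\ge2$ and $0<\delta\le1/N$. There is a deterministic solver for ISTA such that, on every problem in $\mathcal P$ and for all $k\le N$,*
$$G_k\le\delta,\qquad F(x_k)-\min F\lesssim1/k .$$
*It uses $O(N^{1/4}\delta^{-3/4}\log^2(1/\delta))$ products and projections onto $K$.*

The upper bound in Theorem 2 follows by taking $\delta=\min\{1/N,\epsilon_N^2/2\}$ when $q\le3/2$, and from (4) otherwise.

*Proof.* Put $\mu=\delta/5$ and $\eta=\mu/(20N^3)$, and fix $v_0\in K$. Write $N_K$ for the normal cone.

*The inner algorithm.* At step $k$, for $0<\kappa\le1/\eta$, let $v(\kappa)$ minimize over $K$ the function
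$$\Theta_\kappa(v)=\tfrac12\|u_k-B^Tv\|^2+\tfrac\mu2\|v\|^2+\tfrac\kappa2\|v-v_{k-1}\|^2 .$$
By strong convexity, $O(\sqrt{1+1/\kappa})$ iterations of FISTA halve the distance to $v(\kappa)$. Restart $O(\log(1/\eta))$ times and finish with a projected gradient step. This gives $\tilde v(\kappa)\in K$ and a vector $e\in\nabla\Theta_\kappa(\tilde v)+N_K(\tilde v)$ with $\|e\|\le\eta$. In particular $\kappa\|\tilde v(\kappa)-v(\kappa)\|\le\eta$.

Let $\varphi(\kappa)=\kappa\|\tilde v(\kappa)-v_{k-1}\|$. If $\varphi(1/\eta)\le\mu$, accept $\kappa=1/\eta$. Otherwise halve $\kappa$ until $\varphi(\kappa)\le\mu$, which holds at the latest when $\kappa\le\mu/2$. Then bisect until
$$\varphi(\kappa)\le\mu<\varphi(\kappa'),\qquad\kappa<\kappa'\le(1+\eta)\kappa .$$
Since $\|v(\kappa)-v_{k-1}\|$ is nonincreasing in $\kappa$, in this case $\varphi(\kappa)\ge(\mu-\eta)/(1+\eta)-\eta\ge\mu-3\eta$.

Output $v_k=\tilde v(\kappa)$ and $x_k=u_k-B^Tv_k$. Write $a_k=\|x_k-x_{k-1}\|$ and $b_k=\|v_k-v_{k-1}\|$. We tried $O(\log(1/\eta))$ parameters, all at least $\kappa/2$. Also, either $\kappa=1/\eta$ or $1/\kappa\le2b_k/\mu$. So the step costs
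$$O\big((1+\sqrt{b_k/\mu})\log^2(1/\delta)\big).\tag{16}$$
In both cases, $\xi_k=\kappa(v_k-v_{k-1})-e$ satisfies
$$Bx_k-\mu v_k-\xi_k\in N_K(v_k),\qquad\|\xi_k\|\le\mu+\eta,\qquad\langle\xi_k,v_k-v_{k-1}\rangle\ge\mu b_k-8\eta .\tag{17}$$
Hence $G_k\le2\|\mu v_k+\xi_k\|\le\delta$.

*Dual motion shortens the primal steps.* For $k\ge2$, monotonicity of $N_K$ and (17) give
$$\langle B(x_k-x_{k-1}),v_k-v_{k-1}\rangle\ge\mu b_k^2-10\eta .$$
Since $I-\nabla f$ is nonexpansive, $\|x_k-x_{k-1}+B^T(v_k-v_{k-1})\|\le a_{k-1}$. Squaring yields $a_k^2+2\mu b_k^2\le a_{k-1}^2+20\eta$. So, for $1\le k\le n\le N$,
$$a_n^2+2\mu\sum_{k<i\le n}b_i^2\le a_k^2+N^{-2}.\tag{18}$$

*The primal steps are $O(1/k)$.* From (2) we get $\|x_k-x^*\|^2\le1+2N\delta\le3$. Hence $a_1\le3$, and (2) also gives
$$F(x_k)-\min F\le2a_k+\delta .\tag{19}$$
Let $\mathcal L_k=f(x_k)+\langle Bx_k,v_k\rangle=F(x_k)-G_k$. For $i\ge2$, the descent lemma and (17) give
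$$\mathcal L_i\le\mathcal L_{i-1}+\langle Bx_{i-1},v_i-v_{i-1}\rangle-\tfrac12a_i^2\le\mathcal L_{i-1}+3\mu b_i-\tfrac12a_i^2 .$$
Sum over $k<i\le n$. By (19), $\mathcal L_k-\mathcal L_n\le2a_k+2\delta$. By (18) and $\mu N\le1$, we have $\mu\sum b_i\le a_k+1/N$ and $a_i^2\ge a_n^2-N^{-2}$. Therefore
$$(n-k)a_n^2\lesssim a_k+1/N .$$
Taking $k=\lfloor n/2\rfloor$ shows that $A=\max_{n\le N}na_n$ satisfies $A^2\lesssim A+1$. Thus $a_n\lesssim1/n$, and (19) gives the stated rate.

*Total cost.* By (18), the sum of $b_i^2$ over $k<i\le\min\{2k,N\}$ is $\lesssim1/(\mu k^2)$. By Hölder's inequality, the sum of $\sqrt{b_i/\mu}$ over the same range is $\lesssim k^{1/4}\mu^{-3/4}$. Add these bounds over $k=1,2,4,\dots$ and use (16), together with $b_1\le2$ and $N\le N^{1/4}\delta^{-3/4}$. ∎
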